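# On the monotonization of a random training set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a part of a training set is consistent with monotonic constraints when the training set is pure noise. The objects are uniform in a cube of dimension $p\ge2$, and the replies follow an arbitrary distribution on an arbitrary partial order $Y$. We determine the answer up to a factor that depends only on $p$. It is the value of a variational problem on chains of intervals of $Y$. The same quantity is the order of the least possible error in recovering a monotone set hidden in the noise. Although monotonization is NP-hard in general, we attain this error in polynomial time for replies of fixed dimension, and within a factor $O(\log^{1/p}|Y|)$ for any finite $Y$. For example, when objects and replies are both uniform in a square, any monotone set of size much greater than $\sqrt n$ can be extracted from $n$ noisy precedents.

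## 1 Introduction

A training set is a finite family of precedents $(x,y)$, where the object $x$ and the reply $y$ belong to partially ordered sets $X$ and $Y$. If the classifying rule has to be monotone, some precedents may have to be discarded.

**Definition 1.** A family of precedents is *acceptable* if $x\le x'$ implies $y\le y'$ for any two of its members $(x,y)$ and $(x',y')$.

Takhanov [12] called the problem of finding a largest acceptable subset MaxCMS. He proved it NP-hard, described a polynomial algorithm for totally ordered replies, and gave an approximation algorithm for reply orders of dimension 2. We use unit weights throughout.

Suppose that many precedents survive monotonization. This need not mean that the data follow a monotone rule, since meaningless replies also leave an acceptable subset. How large is that subset, and how does its size depend on the order of the replies? If a true rule is supported by more precedents than this, can it be found?

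Let $X=[0,1)^p$, $p\ge2$, with the coordinatewise order. Let $Y$ be any partially ordered set with a probability measure $\mu$, the order relation being measurable. Let $\nu$ be the product of Lebesgue measure and $\mu$. The *noise* $N$ consists of $n$ independent precedents with law $\nu$.

**Random MaxCMS.** Estimate the size $L_n$ of a largest acceptable subset of $N$.

**Planted MaxCMS.** An adversary who knows $N$ adds to it an acceptable family $S$ and an arbitrary family $D$. Given $n$, $\mu$ and the shuffled disjoint union $Z=N\cup S\cup D$, find an acceptable $A\subseteq Z$ with $|A\triangle S|$ small.

One quantity answers both questions. Adjoin to $Y$ a new least element $\bot$ and a new greatest element $\top$, both of measure zero. An *interval* is a set $[a,b]=\{y: a\le y\le b\}$ with $a\le b$ in the enlarged order. Intervals $[a_1,b_1],\dots,[a_m,b_m]$ are *ascending* if $b_i\le a_{i+1}$ for all $i<m$. In particular, a one-point interval may be repeated.

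**Definition 2.** For $t>0$, a *$t$-system* consists of ascending intervals $I_1,\dots,I_m$ and positive numbers $r_1,\dots,r_m$ such that
$$\sum_i r_i\le1,\qquad t\,r_i^p\,\mu(I_i)\ge1\quad\text{for all } i.$$
Its *value* is $\sum_i r_i^{1-p}$, and the empty system has value $0$. The supremum of the values of $t$-systems is denoted by $\Psi(t)$.

An $n$-system describes a layered rule. Layer $i$ has thickness about $r_i$, consists of about $r_i^{1-p}$ mutually incomparable cubes, and admits replies from $I_i$. The second condition says that each cube is expected to receive a suitable precedent. We show that no monotone rule fits the noise better than the layered ones by more than a constant factor (Theorem 2). We then solve the planted problem (Theorems 4 and 6).

Below, $s=1-1/p\ge 1/2$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $p$. In particular, $Y$ and $\mu$ may vary with $n$.

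## 2 Acceptable sets and chains of cubes

In this section we prove the deterministic fact behind all our upper bounds. We first record how $\Psi$ grows.

**Lemma 1.** We have $\Psi(t)=0$ for $t<1$, and $t^s\le\Psi(t)\le t$ for $t\ge1$. For $\theta\ge1$,
$$\Psi(\theta t)\ge\theta^s\Psi(t)\quad(t>0),\qquad \Psi(\theta t)\le3\theta\,\Psi(t)\quad(t\ge1).$$

**Proof.** In a $t$-system $r_i\le1$ and $tr_i^p\ge1$. So a nonempty system requires $t\ge1$, and its value is at most $\sum tr_i\le t$. The single interval $[\bot,\top]$ with $r_1=t^{-1/p}$ has value $t^s$. Dividing all $r_i$ by $\theta^{1/p}$ turns a $t$-system into a $\theta t$-system and multiplies its value by $\theta^s$.

For the last inequality, take a $\theta t$-system and put $\rho_i=\theta^{1/p}r_i$. Cut the indices greedily into consecutive groups, each either having $\sum\rho_i\le1$ or consisting of one index with $\rho_i>1$. Two adjacent groups have total sum greater than 1, so there are at most $2\theta^{1/p}+1\le3\theta^{1/p}$ groups. In each group $\sum\rho_i^{1-p}\le\Psi(t)$, because a group of the first kind is a $t$-system and a group of the second kind contributes less than 1. Hence $\sum r_i^{1-p}=\theta^s\sum\rho_i^{1-p}\le3\theta\,\Psi(t)$. ∎

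A *dyadic cube* is a set $Q=q+[0,r)^p\subseteq X$ whose side $r=r(Q)$ is a power of $1/2$, with $q\in r\mathbb Z^p$. We write $Q\prec Q'$ if every point of $Q$ is strictly smaller than every point of $Q'$ in all coordinates. We use the same notation for a point and a cube.

**Definition 3.** Let $U$ be acceptable and let $Q$ be a dyadic cube. Consider the intervals $[a,b]$ in which

- $a$ is $\bot$ or the reply of a precedent of $U$ with object $x\prec Q$;
- $b$ is $\top$ or the reply of a precedent of $U$ with object $x\succ Q$.

Let $I_U(Q)$ be such an interval of least measure, with ties broken by the indices of the precedents. Put $w_U(Q)=r(Q)^p\mu(I_U(Q))$ if $Q$ contains an object of $U$, and $w_U(Q)=0$ otherwise.

If $U\subseteq S$ and $S$ is acceptable, then
$$(x,y)\in S,\ x\in Q\quad\Longrightarrow\quad y\in I_U(Q).\tag{1}$$

**Theorem 1.** For every finite acceptable $S$ and every $t>0$, at most $2^{p+3}\Psi(t)$ dyadic cubes satisfy $t\,w_S(Q)>1$.

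Gao and Wellner [9] count the cubes on which a real monotone function has large oscillation by following lines, one scale at a time. The next lemma uses a Vitali-type selection to treat all scales together.

**Lemma 2.** Every finite family $\mathcal H$ of dyadic cubes contains a chain $Q_1\prec\dots\prec Q_m$ with
$$\sum_i r(Q_i)^{1-p}\ge2^{-p-2}|\mathcal H|.$$

**Proof of lemma.** Choose $z$ uniformly in $[-1,1]^{p-1}$ and consider the line
$$\ell(\tau)=(z_1+\tau,\dots,z_{p-1}+\tau,\tau).$$
Call $Q=q+[0,r)^p$ *pierced* if $\ell(q_p)\in Q$. This event has probability $(r/2)^{p-1}$. So we can fix a line for which the sum of $r(Q)^{1-p}$ over the pierced members of $\mathcal H$ is at least $2^{1-p}|\mathcal H|$.

For a pierced cube put $J(Q)=(q_p-r,q_p+r)$. All points of $Q$ lie strictly between $\ell(q_p-r)$ and $\ell(q_p+r)$ in every coordinate. Hence pierced cubes with disjoint $J(Q)$ form a chain. Go through the pierced members of $\mathcal H$ in order of increasing side, and select a cube whenever its $J(Q)$ is disjoint from those already selected.

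Each pierced member $Q'=q'+[0,r')^p$ can now be charged to a selected cube $Q$, possibly itself, with $r\le r'$ and $|q_p'-q_p|<2r'$. A pierced cube is determined by $r'$ and $q_p'$, and $q_p'$ is a multiple of $r'$. So at most four cubes of each side $2^jr$, $j\ge0$, are charged to $Q$. Their total contribution is at most
$$4r^{1-p}\sum_{j\ge0}2^{-j(p-1)}\le8r^{1-p}.$$
The selected cubes therefore carry at least one eighth of the sum. ∎

**Proof of theorem.** The cubes in question have volume greater than $1/t$, so they form a finite family $\mathcal H$. Take the chain of Lemma 2. Its sides $r_i$ have sum at most 1. Choose a precedent $(x_i,y_i)\in S$ with $x_i\in Q_i$, and put $y_0=\bot$ and $y_{m+1}=\top$. Then $y_0\le y_1\le\dots\le y_{m+1}$.

The interval $[y_{i-1},y_{i+1}]$ is one of the candidates for $I_S(Q_i)$, so $t\,r_i^p\,\mu([y_{i-1},y_{i+1}])>1$. Thus the odd indices give a $t$-system, and so do the even ones. Hence $2^{-p-2}|\mathcal H|\le\sum r_i^{1-p}\le2\Psi(t)$. ∎

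## 3 Random MaxCMS

**Theorem 2.** For every $(Y,\mu)$ and every $n\ge1$ we have $\mathbb E L_n\asymp\Psi(n)$, and
$$\Pr\big[c\,\Psi(n)\le L_n\le C\,\Psi(n)\big]\ge1-2e^{-c\Psi(n)}.$$

The lower bound comes from layered rules. Put $\gamma=(4p)^{-p}$.

**Lemma 3.** There are $M\ge\Psi(n)/2$ disjoint subsets of $X\times Y$, called *cells*, each of measure $\gamma/n$, such that any choice of at most one precedent from each cell is acceptable.

**Proof of lemma.** Take an $n$-system of value at least $\Psi(n)/2$. By decreasing the $r_i$, we may assume that $nr_i^p\mu(I_i)=1$. Put
$$h_i=\frac{r_i}{4p},\qquad \sigma_i=\frac12+p\sum_{j<i}h_j\in\Big[\frac12,\frac34\Big].$$
Layer $i$ consists of the cubes $z+[0,h_i)^p$ with
$$z=\Big(h_ik_1,\dots,h_ik_{p-1},\ \sigma_i-h_i\sum_jk_j\Big),\qquad k_j\in\mathbb Z,\quad 0\le k_j<1/r_i.$$
There are at least $r_i^{1-p}$ of them, and they all lie in $X$. The cells are the products of these cubes with $I_i\cap Y$. Each has measure $h_i^p\mu(I_i)=\gamma/n$.

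Two corners $z$ in one layer differ by a nonzero vector of $h_i\mathbb Z^p$ with coordinate sum zero. So points of different cubes in one layer are incomparable. The coordinate sum of a point in layer $i$ belongs to $[\sigma_i,\sigma_{i+1})$. Consequently, if $x\le x'$ lie in different cubes, their layers satisfy $i<i'$, and every element of $I_i$ is at most every element of $I_{i'}$. ∎

For the upper bound we cannot enumerate intervals, because nothing limits their number or complexity. Instead we let one half of an acceptable set describe a small region that contains the other half. This idea comes from sample compression [11] and from the container argument of Kleitman and Winston [10]. Let $\pi_k$ be the probability that $k$ independent precedents with law $\nu$ are acceptable.

**Lemma 4.** If $t>0$ and $k\in\{1,2,4,\dots\}$ satisfy $k\ge2^{2p+5}\Psi(t)$, then $\pi_k\le(4k/t)^k$.

**Proof of lemma.** We use induction on $k$. The claim is trivial when $t<1$, and by Lemma 1 this covers all $k<2^{2p+5}$. So let $t\ge1$.

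Let $S$ be an acceptable family of $k$ precedents. Starting from $X$, split a cube into its $2^p$ dyadic children whenever $t\,w_S(Q)>1$. By Theorem 1, the resulting partition $\mathcal P$ satisfies
$$|\mathcal P|\le1+(2^p-1)2^{p+3}\Psi(t)\le k/4.$$
Each interval $I_S(Q)$ is defined by at most two precedents. Hence some $U\subseteq S$ of size exactly $k/2$ has $\mu(I_U(Q))=\mu(I_S(Q))$ for all $Q\in\mathcal P$.

Let $R(\mathcal P,U)$ be the union of those sets $Q\times I_U(Q)$, $Q\in\mathcal P$, whose measure is at most $1/t$. This region depends only on $\mathcal P$ and $U$, and its measure is at most $k/(4t)$. By (1) and the stopping rule, it contains $S$.

Now take a union bound. There are at most $2^k$ choices for the indices of $U$. A partition into at most $k/4$ dyadic cubes is described by a tree with at most $k/2$ nodes. Writing one bit per node in depth-first order gives a prefix-free code, so there are at most $2^{k/2}$ such partitions. For fixed indices and a fixed partition, $U$ is acceptable with probability $\pi_{k/2}$, and the other $k/2$ precedents are independent of $U$. Therefore
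$$\pi_k\le2^k\,2^{k/2}\,\pi_{k/2}\Big(\frac k{4t}\Big)^{k/2}=\pi_{k/2}\Big(\frac{2k}t\Big)^{k/2}.$$
Lemma 1 gives $\Psi(t/4)\le\Psi(t)/2$, so the induction hypothesis applies to $k/2$ and $t/4$. It yields $\pi_{k/2}\le(8k/t)^{k/2}$, and the claim follows. ∎

**Proof of theorem.** $L_n$ is at least the number of cells of Lemma 3 that meet $N$. This number has mean at least $M(1-e^{-\gamma})\ge\gamma\Psi(n)/4$. The indicators of occupied cells are negatively associated, so the Chernoff bound applies to their sum [7]. It gives
$$\Pr[L_n<\gamma\Psi(n)/8]\le e^{-\gamma\Psi(n)/32}.$$

Next let $v\ge2^{2p+13}\Psi(n)$, and let $k$ be the largest power of two not exceeding $v$. Since $\Psi(22n)\le66\,\Psi(n)$, Lemma 4 applies with $t=22n$. Thus
$$\Pr[L_n\ge v]\le\binom nk\pi_k\le\Big(\frac{4e}{22}\Big)^k\le2^{-v/2}.$$
Integrating this tail gives the upper bound on the mean. ∎

We now evaluate $\Psi$ for some reply orders, including the trees that motivate the case of dimension 2 in [12].

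**Theorem 3.** Let $n\ge2$.

(a) The ratio $\Psi(n)/n^s$ is nondecreasing and tends to $V=\sup\sum_i\mu(I_i)^s$, where the supremum is over ascending intervals. Hence, for fixed $\mu$, $\mathbb EL_n=O(n^{1-1/p})$ if and only if $V<\infty$.

(b) If $\mu$ is uniform on $Y=[0,1]^d$ with $d\ge2$, then $\Psi(n)=n^{1-1/p}$.

(c) If $Y=[0,1]^2$ and $\mu$ is uniform on the strip $|y_1-y_2|\le\delta$, where $0<\delta\le1$, then
$$\Psi(n)\asymp\min\{\delta^{-1/p}n^{1-1/p},\ n^{p/(p+1)}\}.$$

(d) Let $Y$ be a finite rooted tree with the root as its least element. Let $\alpha$ be the largest measure of a vertex and $\beta$ the largest measure of a path from the root to a leaf. Then
$$\Psi(n)\asymp n^{1-1/p}+(\beta n)^{p/(p+1)}+\alpha n.$$

**Proof.** Write $\mu_i=\mu(I_i)$. In an $n$-system,
$$r_i^{1-p}\le\min\big\{(n\mu_i)^s,\ \ n\mu_ir_i,\ \ (n\mu_i)^{p/(p+1)}r_i^{1/(p+1)}\big\}.\tag{2}$$
By the third bound and Hölder's inequality, for any set of indices,
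$$\sum r_i^{1-p}\le\Big(n\sum\mu_i\Big)^{p/(p+1)}.\tag{3}$$

(a) Monotonicity follows from Lemma 1, and (2) gives $\Psi(n)\le Vn^s$. Any fixed ascending intervals of positive measure form an $n$-system with $r_i=(n\mu_i)^{-1/p}$ once $n$ is large.

(b) Let $l_i$ be the mean of the first two side lengths of the box $I_i\cap Y$. Then $\sum l_i\le1$ and $\mu_i^s\le\mu_i^{1/2}\le l_i$. So $V\le1$, while $\Psi(n)\ge n^s$ by Lemma 1.

(c) With the same $l_i$ we have $\mu_i\le2\min\{l_i,l_i^2/\delta\}$, and so $\mu_i^s\le2l_i\delta^{-1/p}$. The upper bound follows from (2) and (3). For the lower bound, put $m=\lfloor\min\{1/\delta,(n/2)^{1/(p+1)}\}\rfloor$. Take the $m$ diagonal squares of side $1/m$, each of measure at least $1/(2m)$, with $r_i=(2m/n)^{1/p}$.

(d) At most one interval of a system ends at $\top$, and it contributes at most $n^s$. The others lie along one path from the root. Those with $\mu_i\le4\alpha$ contribute at most $4\alpha n$ in total, by (2). Each remaining interval keeps at least half of its measure when its two ends are removed, and after this removal they are disjoint. By (3) they contribute at most $(2\beta n)^{p/(p+1)}$.

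For the lower bound, we have $\Psi(n)\ge n^s$, so terms smaller than 1 can be ignored. Take either $m=\lfloor(\alpha n)^{1/p}\rfloor$ copies of the heaviest vertex, or the $m=\lfloor(\beta n)^{1/(p+1)}\rfloor$ intervals between successive quantiles of the heaviest path, each of measure at least $\beta/m$. In both cases $r_i=1/m$ gives an $n$-system of value $m^p$. ∎

## 4 Planted MaxCMS

We first ignore the running time.

**Theorem 4.** Every largest acceptable subset $A$ of $Z$ satisfies $|A\triangle S|\le2L_n+2|D|$. Conversely, for $n\ge16$ and $D=\emptyset$ there is a random acceptable $S$, independent of $N$, for which every procedure has $\mathbb E|A\triangle S|\ge c\,\Psi(n)$.

**Proof.** Since $A\cap N$ is acceptable, $|A\setminus S|\le L_n+|D|$. Since $|A|\ge|S|$, also $|S\setminus A|\le|A\setminus S|$.

For the converse, form $\lfloor M/2\rfloor$ disjoint pairs from the $M\ge2$ cells of Lemma 3. Independently for each pair, choose one cell by a fair coin and put into $S$ one precedent drawn from $\nu$ conditioned on that cell. With probability
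$$\gamma(1-2\gamma/n)^{n-1}\ge\gamma/2,$$
the chosen cell of a given pair contains no noise and the other cell contains exactly one noise precedent. On this event, exchanging the roles of the two precedents preserves probability and leaves the input unchanged. So any procedure misclassifies each of them with conditional probability $1/2$. Summing over the pairs gives $\mathbb E|A\triangle S|\ge\lfloor M/2\rfloor\gamma/2$. ∎

To obtain a polynomial algorithm, we replace acceptable sets by regions over which one can optimize recursively. These regions need not be monotone in any sense.

**Definition 4.** Let $g\ge2$. A *$g$-refinement* is a family of measurable subsets of $Y$ that includes $Y$, in which each member $B$ of positive measure has a list of at most $g$ members, its *successors*. We require that

- every successor has measure at most $\mu(B)/2$;
- for every interval $I$ with $\mu(I)\le\mu(B)/4$, some successor contains $I\cap B$.

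**Lemma 5.** A finite $Y$ has a refinement with $g=(|Y|+2)^2$. A set $Y\subseteq\mathbb R^d$ with the coordinatewise order has a refinement with $g=(16d+1)^{2d}$, for every Borel measure $\mu$.

**Proof.** For finite $Y$, use the sets $I\cap Y$, where $I$ is an interval. The successors of $B$ are all such sets of measure at most $\mu(B)/2$.

For $Y\subseteq\mathbb R^d$, use the intersections of $Y$ with axis-parallel boxes. Given $B$, cut each axis at no more than $8d$ quantiles, so that each remaining open segment or ray carries at most a $1/(8d)$ fraction of the measure of $B$. Counting the cut points themselves, each axis is divided into at most $16d+1$ pieces. On each axis choose a run of consecutive pieces, possibly empty, and intersect the product of these runs with $B$. The successors are the resulting sets of measure at most $\mu(B)/2$.

For an interval $I$, the set $I\cap Y$ is the intersection of $Y$ with a box. Enlarge each side of this box to the union of the pieces that it meets. This adds parts of at most $2d$ open pieces, so it adds measure at most $\mu(B)/4$ inside $B$. If $\mu(I)\le\mu(B)/4$, the result is a successor. ∎

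Fix a $g$-refinement, and put $\kappa=\lceil\ln(g+1)\rceil$ and $t=n/\kappa$.

**Definition 5.** A *plan* is a rooted tree of pairs $(Q,B)$ with root $(X,Y)$. The *mass* of a node is $t\,r(Q)^p\mu(B)$. A node of mass at most 1 is a leaf. Every other node is either

- *split*: its children are the $2^p$ pairs $(Q',B)$, where $Q'$ runs over the dyadic children of $Q$; or
- *refined*: its only child is $(Q,B')$, where $B'$ is a successor of $B$.

For a plan $T$, let $|T|$ be the number of its nodes and $R(T)$ the union of the sets $Q\times B$ over its leaves.

Each step at least halves the mass, so plans have depth at most $\lceil\log_2n\rceil$. The cubes at the leaves partition $X$, and $\nu(R(T))\le|T|/t$.

**Theorem 5.** If $t\ge1$, every finite acceptable $S$ is contained in $R(T)$ for some plan with $|T|\le C\,\Psi(t)$.

**Proof.** Put $I(Q)=I_S(Q)$ if $Q$ contains an object of $S$, and $I(Q)=[\bot,\bot]$ otherwise. At a node $(Q,B)$ of mass greater than 1, refine to a successor containing $I(Q)\cap B$ if $\mu(I(Q))\le\mu(B)/4$, and split otherwise. By (1) and induction, at every node $B$ contains the replies of all precedents of $S$ with objects in $Q$. Hence $S\subseteq R(T)$.

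Suppose that a node with cube $Q$ is split. Its mass is less than $4t\,w_S(Q)$. Therefore $t\,w_S(Q)>1/4$, and each of its $2^p\ge4$ children has mass less than $t\,w_S(Q)$. The nodes that carry a given child cube of $Q$ form a path along which the mass at least halves. Their number is at most
$$1+\#\{j\ge0: t\,w_S(Q)>2^j\}\le\#\{j\ge-2: t\,w_S(Q)>2^j\},$$
where $j$ is an integer. At most $2+\log_2t$ nodes carry the cube $X$. Summing over $Q$ and applying Theorem 1 for each $j$, we obtain
$$|T|\le2+\log_2t+2^{2p+3}\sum_{j\ge-2}\Psi(2^{-j}t).$$
By Lemma 1, the terms $j=-2,-1$ add up to at most $18\,\Psi(t)$, each term with $j\ge0$ is at most $2^{-j/2}\Psi(t)$, and $\Psi(t)\ge\sqrt t$. The bound follows. ∎

The algorithm has two steps. Adaptive dyadic partitions go back to Birman and Solomyak [3], and the penalized recursion in step 1 is that of dyadic CART [6]. Step 2 is the usual 2-approximation of vertex cover.

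1. Find a plan $\hat T$ that maximizes $|Z\cap R(T)|-6\kappa|T|$.
2. Start from $Z\cap R(\hat T)$. While two precedents violate monotonicity, remove both. Return the remaining set $A$.

Step 1 is done by dynamic programming. The best score at a leaf $(Q,B)$ is $|Z\cap(Q\times B)|-6\kappa$. At any other node it is $-6\kappa$ plus the largest total score of the children, taken over the at most $g+1$ possible operations.

At most $Cn$ cubes can occur. In the first refinement of Lemma 5 at most $g$ sets $B$ occur. In the second, at most $(g+1)^{\lceil\log_2n\rceil}=n^{O(d\log 2d)}$ occur. So for fixed $p$ the algorithm is polynomial in the following two cases.

- $Y$ is any finite order, given with a table of rational probabilities. Here $\kappa=O(\log 2|Y|)$.
- $Y$ is given as a subset of $\mathbb R^d$ with $d$ fixed, and the measures and quantiles of boxes can be computed in polynomial time, as for a finite table or the uniform distribution. Here $\kappa=O(d\log2d)$ is a constant.

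**Theorem 6.** For every $u>0$, with probability at least $1-e^{-u}$ over $N$, the following holds for all choices of $S$ and $D$. The returned set $A$ is acceptable, and
$$|A\triangle S|\le C\kappa^{1/p}\,\Psi(n)+2|D|+2u.$$

**Proof.** Acceptability is ensured by step 2. Let $R=R(\hat T)$, and let $f$ be the number of precedents of $N\cup D$ in $R$. Every pair removed in step 2 contains one of these $f$ precedents, because $S$ is acceptable. So the number of removed members of $S$ plus the number of retained members of $N\cup D$ is at most $f$. That is,
$$|A\triangle S|\le|S\setminus R|+f.\tag{4}$$
If $t<1$, then $R=X\times Y$ and $n\le\kappa^{1/p}\Psi(n)$, so (4) suffices. Assume now that $t\ge1$.

Grow a plan by choosing each operation uniformly at random. A given plan $T$ appears with probability at least $(g+1)^{-|T|}$, and hence $\sum_Te^{-\kappa|T|}\le1$. For a fixed plan,
$$\mathbb E\,e^{|N\cap R(T)|}\le e^{(e-1)n\,\nu(R(T))}\le e^{2\kappa|T|}.$$
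By Markov's inequality and a union bound, with probability at least $1-e^{-u}$ every plan satisfies $|N\cap R(T)|\le3\kappa|T|+u$. This event depends only on $N$, and on it
$$f\le3\kappa|\hat T|+u+|D|.$$

Let $T^*$ be the plan given by Theorem 5 for $S$. By the choice of $\hat T$,
$$|S\cap R|+f-6\kappa|\hat T|\ge|S|-6\kappa|T^*|.$$
Consequently
$$|S\setminus R|+f\le6\kappa|T^*|+2f-6\kappa|\hat T|\le6\kappa|T^*|+2u+2|D|.$$
Finally, $\kappa|T^*|\le C\kappa\,\Psi(n/\kappa)\le C\kappa^{1/p}\Psi(n)$ by Lemma 1. Together with (4), this proves the theorem. ∎

The optimum of MaxCMS on $Z$ is at most $|S|+|D|+L_n$. Taking $u=\Psi(n)$ and using Theorem 2, we see that with high probability the algorithm also solves MaxCMS on $Z$ with additive error $C\kappa^{1/p}\Psi(n)+3|D|$.

## 5 Conclusion

Let us compare these bounds with earlier ones. Two extreme cases of Theorem 2 follow from Brightwell's theorem [5] that the width of a random $k$-dimensional order is of order $n^{1-1/k}$. If two random replies are almost surely incomparable, the acceptable sets are the antichains of objects. If the replies are uniform on a segment, reversing the reply coordinate makes them the antichains in dimension $p+1$. Elvey Price and Park [8] study the shape of random antichains. The case $p=1$ with uniform vector replies, which we have left aside, is the longest chain problem of Bollobás and Winkler [4].

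For a general reply order the violations of monotonicity are not transitive, so acceptable sets are not described by chains or antichains in this way. The closest work here is that of Arias-Castro, Donoho, Huo and Tovey [1], who count random points on regular curves and surfaces, and the detection algorithms of [2]. For replies uniform in a square, a union bound over the brackets of Gao and Wellner [9] gives the right order of $L_n$ when $p\ge3$, and $O(\sqrt n\log n)$ when $p=2$. Theorem 2 removes this logarithm and holds for every reply order and distribution, with constants independent of both.

The algorithm of [12] and the 2-approximation of vertex cover guarantee only an additive error linear in $n$ when most precedents are noise. The convex relaxation of [12] is itself too weak on such data. For replies uniform in a square, its two orders $G_1,G_2$ are random orders of dimension $p+1$. With probability tending to one, their chains have at most $h=3n^{1/(p+1)}$ elements [4]. Setting all variables to $1/h$ is then feasible and gives the value $n^{p/(p+1)}/3$. For $p=2$ the relaxation therefore has value at least $n^{2/3}/3$, whereas both the true optimum and the error in Theorem 6 are of order $\sqrt n$.

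The upper bounds do not require the replies to be independent of the objects. Suppose that the noise precedents are independent and each has density at most $K$ with respect to $\nu$. Then any $k$ of them are acceptable with probability at most $K^k\pi_k$, and each falls in a region $R$ with probability at most $K\nu(R)$. So the upper bounds of Theorems 2 and 6 hold with $Kn$ in place of $n$, with the same replacement in the algorithm.

For $D=\emptyset$ and replies of fixed dimension, Theorem 4 shows that the error of our algorithm is optimal up to a constant factor. For arbitrary finite reply orders, we do not know whether a polynomial algorithm can avoid the factor $\log^{1/p}|Y|$.
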